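\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,tikz,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\gT{\mathcal{T}}

\title{A Short Proof of NP-Hardness for Fine Balance Matching\\ on Two or More Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hochbaum, Levin and Rao proved that minimum cost matching under fine balance is NP-hard for two or more covariates and any fixed number $\kappa$ of controls per treatment sample. We prove this theorem by one short reduction from satisfiability, which has a single type of gadget and treats all values of $\kappa$ alike. The idea is to view the treatment samples as the nodes of a directed graph and the control samples as its arcs. We also prove NP-hardness in two cases with $\kappa=2$ that their preprint left open: maximum fine-balance selection on two covariates, and maximum selection fine-balance matching on one covariate. In all these results the number of levels is part of the input.
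\end{abstract}

\section{Introduction}

An observational study compares a group of treated samples with controls chosen from a larger pool. For the comparison to be meaningful, the chosen controls should resemble the treated samples in their observed covariates. One way to enforce this for nominal covariates is \emph{fine balance}: each covariate must have the same distribution in the two groups, although two samples matched to each other need not agree on it.

We use the notation of \cite{HLR20}. The treatment group $\gT$ has $n$ samples and is disjoint from the control group. There are $P$ covariates, and covariate $p$ takes $k_p$ values, called its \emph{levels}. The sets of treatment and control samples at level $i$ of covariate $p$ are $L_{p,i}$ and $L'_{p,i}$, respectively. Throughout, $\kappa$ is a fixed positive integer.

\begin{definition}[$\kappa$-fine-balance]\label{def:fb}
A set $S\subseteq\gT$ and a set $S'$ of control samples satisfy $(S,S')$-$\kappa$-fine-balance when $|S'\cap L'_{p,i}|=\kappa\,|S\cap L_{p,i}|$ for every covariate $p$ and each of its levels $i$.
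\end{definition}

Summing over the levels of one covariate gives $|S'|=\kappa|S|$. An \emph{assignment} distributes $S'$ among the samples of $S$, giving $\kappa$ controls to each. Its \emph{cost} is the total distance of the matched pairs, where a nonnegative distance for every treatment--control pair is part of the input.

Our main subject is the \emph{$\kappa$-fine-balance matching} ($\kappa$-BM) problem. It asks for a set $S'$ satisfying $(\gT,S')$-$\kappa$-fine-balance and an assignment of $S'$ to $\gT$, chosen together so as to minimize the cost. Two related problems allow treatment samples to be discarded. The \emph{maximum $\kappa$-fine-balance selection} ($\kappa$-FBS) problem asks for a balanced pair $(S,S')$ with $|S|$ as large as possible. The \emph{maximum selection $\kappa$-fine-balance matching} ($\kappa$-MSBM) problem asks for the cheapest assignment over all pairs that are optimal for $\kappa$-FBS.

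\subsection{Related literature}

Rosenbaum, Ross and Silber \cite{RRS07} solved the $1$-covariate $\kappa$-BM problem in polynomial time. Hochbaum, Levin and Rao \cite[Theorem 4.1, Corollaries 4.2 and 4.3]{HLR20} proved it NP-hard for all fixed $P\ge2$ and $\kappa\ge1$. Their reduction from 3-SAT handles $\kappa=1$. It has a variable gadget made of six families of samples, a clause gadget with eight garbage-collecting samples, and an extra level that absorbs the remaining samples. A second reduction, with modified distances, then handles larger $\kappa$.

With three covariates, fine balance expresses 3-dimensional matching directly, one covariate for each coordinate; see Hochbaum and Rao \cite[Appendix A]{HR20}. For $\kappa=1$ the distances can take the place of the third covariate. That argument is very short once the hardness of 3-dimensional matching is granted, but the variable gadgets and the garbage collection then reappear in the textbook proof of that hardness \cite[Section 3.1.2]{GJ79}. Itai, Rodeh and Tanimoto \cite{IRT78} gave an early NP-completeness result for bipartite matching with side constraints.

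The complexity of matching and selection under balance requirements was studied before \cite{HLR20} by Sauppe, Jacobson and Sewell \cite{SJS14} and by Sauppe \cite{S15}. To our recollection, hardness of matching with fine balance on several covariates already appears there. We did not have the full texts of these two works, or of the journal version \cite{HLR23} of \cite{HLR20}. Our comparisons and our references to open cases therefore concern \cite{HLR20}, and we claim no priority for the hardness of $\kappa$-BM or for its connection with 3-dimensional matching.

Several devices used below are borrowed. Control samples are represented by arcs between levels in the flow formulations of \cite{HR20,HLR20}. Encoding a variable by two parallel paths goes back to Even, Itai and Shamir \cite{EIS76}. Loops that let a cycle cover bypass a node are standard, as in Valiant \cite{V79}. Our loops are control copies of treatment samples, which \cite[Corollary 4.2]{HLR20} also uses, there forcing them into the solution through the costs.

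\subsection{Contributions}

We prove that $\kappa$-BM is NP-hard for all fixed $P\ge2$ and $\kappa\ge1$, using no result other than the NP-hardness of satisfiability. The proof rests on one observation. If every node of a directed graph carries $\kappa$ loops, then fine balance forces flow conservation on the other arcs, while any family of disjoint cycles can be completed with loops to a balanced selection. The two covariates thus encode a truth assignment, and a clause is just one row of the distance matrix. No clause gadgets, garbage collectors or absorbing level are needed, and there is no second reduction for $\kappa\ge2$.

The same graph representation gives a one-step reduction from 3-dimensional matching for all $\kappa$, in which the distances are differences of a single score. It also shows that the $2$-covariate $2$-FBS problem is NP-hard. A similar encoding shows that the $1$-covariate $2$-MSBM problem is NP-hard. The last two cases were left open in \cite{HLR20}. Table~\ref{table:results} lists the results.

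\begin{table}[ht]
\centering
\caption{NP-hardness results proved here (number of levels unrestricted).}
\label{table:results}
\smallskip
\begin{tabular}{|c|c|c|c|}
\hline
Problem & Range & Proof & Status in \cite{HLR20}\\
\hline
$\kappa$-BM & $P\ge2$, $\kappa\ge1$ & Theorem \ref{thm:main} & NP-hard\\
$\kappa$-MSBM & $P\ge2$, $\kappa\ge1$ & Corollary \ref{cor:MSBM} & NP-hard\\
$\kappa$-FBS & $P\ge2$, $\kappa\ge2$ & Theorem \ref{thm:FBS} & open for $P=\kappa=2$, otherwise NP-hard\\
$\kappa$-MSBM & $P=1$, $\kappa\ge2$ & Theorem \ref{thm:MSBM} & open for $\kappa=2$, otherwise NP-hard\\
\hline
\end{tabular}
\end{table}

\subsection{Paper overview}

Section~\ref{sec:prelim} explains how a directed graph defines samples and levels. Together with Section~\ref{sec:SAT} it forms the whole proof of the main theorem. The remaining parts are supplements: Section~\ref{sec:score} treats score distances, Section~\ref{sec:FBS} the $\kappa$-FBS problem, and Section~\ref{sec:MSBM} the $1$-covariate $\kappa$-MSBM problem.

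\section{Preliminaries}\label{sec:prelim}

Let $G=(V,A)$ be a directed graph, with loops and parallel arcs allowed. Take its nodes as the treatment samples and its arcs as the control samples. Covariates 1 and 2 both have $V$ as their set of levels. A node $v$ has levels $(v,v)$, and an arc from $v$ to $w$ has levels $(v,w)$. If $P>2$, every further covariate repeats covariate 2 and so adds no constraint.

For these samples, Definition~\ref{def:fb} reads:
\begin{equation}\label{eq:deg}
\begin{array}{c}
\text{each node of $S$ has exactly $\kappa$ leaving and $\kappa$ entering arcs in $S'$,}\\
\text{and each node outside $S$ has none.}
\end{array}
\end{equation}
A loop counts once as leaving and once as entering its node. In the $\kappa$-BM problem $S=V$. Note that the graph only determines which selections are balanced: a selected arc may be assigned to any node of $S$, incident with it or not.

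\section{The $\kappa$-fine-balance matching ($\kappa$-BM) problem with $P\ge2$}

\subsection{NP-hardness for every $\kappa$}\label{sec:SAT}

We reduce from the following NP-complete problem \cite{C71,K72}.

\smallskip\noindent
\emph{SAT}: Given clauses $C_1,\dots,C_m$, each a set of literals over $r$ Boolean variables ($m,r\ge1$), is there a truth assignment under which every clause contains a true literal?

\begin{theorem}\label{thm:main}
For all fixed $P\ge2$ and $\kappa\ge1$, the $P$-covariate $\kappa$-BM problem is NP-hard. It is NP-hard even to decide whether a feasible instance with distances in $\{0,1\}$ has optimal cost $0$.
\end{theorem}

\begin{proof}
Given a SAT instance, we build a graph and take the samples it defines in Section~\ref{sec:prelim}. For each variable $x$, take two new nodes $s_x,t_x$, two internally disjoint paths $Q_x,Q_{\bar x}$ of $\kappa m$ arcs each from $s_x$ to $t_x$, and one \emph{return arc} from $t_x$ to $s_x$ (Figure~\ref{fig:gadget}). Put $\kappa$ loops on every node.

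Choose any $m$ distinct nodes $c_1,\dots,c_m$ among the $n=2\kappa mr$ nodes. The distance from $c_j$ to an arc is $0$ if the arc lies on $Q_\lambda$ for some literal $\lambda\in C_j$, and is $1$ otherwise. All other nodes are at distance $0$ from all arcs. The construction takes polynomial time, and the instance is feasible because the set of all loops satisfies \eqref{eq:deg}.

Suppose that the clauses have a satisfying truth assignment. Select the paths of the true literals and all return arcs. They form node-disjoint cycles, so \eqref{eq:deg} holds once we add $\kappa-1$ loops at each node on these cycles and $\kappa$ loops at each other node. For $j=1,\dots,m$ in turn, give $c_j$ any $\kappa$ unassigned arcs from the path of a true literal of $C_j$. No path runs out, since each has $\kappa m$ arcs. Distribute the remaining $\kappa(n-m)$ selected arcs among the other nodes, $\kappa$ to each. The cost is $0$.

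Conversely, take a solution of cost $0$ and disregard its loops. By \eqref{eq:deg}, each node still has equally many selected entering and leaving arcs. At the internal nodes of a path, this says that the path is selected entirely or not at all. At $s_x$, which is entered only by the return arc, it says that $Q_x$ and $Q_{\bar x}$ are not both selected. Hence some truth assignment makes true all literals whose paths are selected. Each $c_j$ is matched to an arc at distance $0$, so $C_j$ contains one of these literals.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,thick,
  terminal/.style={circle,draw,inner sep=2pt},
  pt/.style={circle,fill,inner sep=2pt}]
\node[terminal] (s) at (0,0) {$s_x$};
\node[terminal] (t) at (8,0) {$t_x$};
\foreach \i in {1,2,3}{
  \node[pt] (a\i) at (2*\i,1) {};
  \node[pt] (b\i) at (2*\i,-1) {};
}
\foreach \p/\q in {s/a1,a1/a2,a2/a3,a3/t,s/b1,b1/b2,b2/b3,b3/t}
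  \draw[->] (\p) -- (\q);
\draw[->] (t) -- node[above] {\small return arc} (s);
\node at (4,1.45) {$Q_x$};
\node at (4,-1.45) {$Q_{\bar x}$};
\end{tikzpicture}
\caption{The graph for a variable $x$ when $\kappa m=4$. The $\kappa$ loops at each node are not drawn.}
\label{fig:gadget}
\end{figure}

\begin{corollary}\label{cor:MSBM}
For all fixed $P\ge2$ and $\kappa\ge1$, the $P$-covariate $\kappa$-MSBM problem is NP-hard. In this range, neither $\kappa$-BM nor $\kappa$-MSBM can be approximated within any multiplicative factor in polynomial time unless $\mathsf{P}=\mathsf{NP}$.
\end{corollary}

\begin{proof}
On a feasible $\kappa$-BM instance the maximum selections are the balanced pairs with $S=\gT$, so the two problems coincide. An algorithm with a multiplicative guarantee returns cost $0$ exactly when the optimal cost is $0$.
\end{proof}

\subsection{The special case of distances given by a score}\label{sec:score}

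In applications, a distance is often the absolute difference between the scores of two samples. The problem remains hard in this case. Here and in the following sections we reduce from another NP-complete problem \cite{K72}.

\smallskip\noindent
\emph{3-dimensional matching}: Let $X=\{1,\dots,q\}$ and $U\subseteq X^3$. Call $M\subseteq U$ a \emph{packing} if any two of its triplets differ in all three coordinates. Does $U$ contain a packing of size $q$?

\begin{theorem}\label{thm:score}
For all fixed $P\ge2$ and $\kappa\ge1$, it is NP-hard to decide whether a $P$-covariate $\kappa$-BM instance has a solution of cost $0$, even if every sample has an integer score and the distances are the absolute differences of the scores.
\end{theorem}

\begin{proof}
The nodes are $1,\dots,2q$, and each node is its own score. For each $(a,b,c)\in U$, draw an arc from $a$ to $b$ with score $c$. For each $i\in X$, put $i'=i+q$ and add \emph{padding arcs}: $\kappa-1$ from $i$ to $i'$, $\kappa-1$ from $i'$ to $i$, and one loop at $i'$. The score of a padding arc is its tail.

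By \eqref{eq:deg}, a solution of cost $0$ amounts to a set of arcs in which every node occurs exactly $\kappa$ times in each of three roles: tail, head and score. Only $\kappa$ arcs leave $i'$ and only $\kappa$ enter it, so such a set contains all padding arcs. In each role, these use $i'$ exactly $\kappa$ times and $i$ exactly $\kappa-1$ times. What remains is to choose triplets that use every $i\in X$ once in each coordinate, that is, a packing of size $q$.
\end{proof}

Forcing padding samples through levels with no spare controls is an idea taken from the $3$-covariate reduction in \cite[Theorem 3.1]{HLR20}.

\section{The maximum $\kappa$-fine-balance selection ($\kappa$-FBS) problem}\label{sec:FBS}

For two covariates, $\kappa$-FBS is solvable in polynomial time when $\kappa=1$ and is NP-hard when $\kappa\ge3$ \cite[Theorems 3.3 and 3.4]{HLR20}. The next proof covers $\kappa=2$ as well. Like the reduction in \cite{HLR20}, it uses $\kappa-1$ control copies of a treatment sample to ensure that an element is covered at most once.

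\begin{theorem}\label{thm:FBS}
For all fixed $P\ge2$ and $\kappa\ge2$, the $P$-covariate $\kappa$-FBS problem is NP-hard.
\end{theorem}

\begin{proof}
Given an instance of 3-dimensional matching, we build a graph as follows.
\begin{itemize}
\item For each $i\in X$ and $d\in\{1,2,3\}$, take nodes $y_{i,d}$ and $z_{i,d}$, with $\kappa-1$ loops on each and one arc from $y_{i,d}$ to $z_{i,d}$.
\item For each $u=(u_1,u_2,u_3)\in U$, take a directed triangle on nodes $w_{u,1},w_{u,2},w_{u,3}$, with $\kappa-1$ parallel copies of each of its arcs. For each $d$, add one arc from $w_{u,d}$ to $y_{u_d,d}$ and one from $z_{u_d,d}$ to $w_{u,d}$.
\end{itemize}
The \emph{block} of $u$ consists of the nine nodes $w_{u,d},y_{u_d,d},z_{u_d,d}$, $d=1,2,3$. We show that the optimal value of $\kappa$-FBS is nine times the largest size of a packing, which proves the theorem.

If $M$ is a packing, then its blocks are disjoint. Each block induces a subgraph in which all indegrees and outdegrees equal $\kappa$. The union of these subgraphs satisfies \eqref{eq:deg} and has $9|M|$ nodes.

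Conversely, let $(S,S')$ satisfy \eqref{eq:deg}, so that both ends of every selected arc lie in $S$. A node of type $w$ or $y$ has exactly $\kappa$ leaving arcs in the graph, and if it is selected then so are all these arcs. Since $\kappa-1\ge1$, selecting one node of the triangle of $u$ therefore selects the whole block of $u$. Let $M$ be the set of triplets whose triangles are selected.

A selected node $y_{i,d}$ has its $\kappa-1$ loops selected, and hence exactly one other selected entering arc. The arc from $w_{u,d}$ to $y_{u_d,d}$ is selected if and only if $u\in M$. Thus each selected $y_{i,d}$ lies in the block of exactly one triplet of $M$, and in particular $M$ is a packing. Finally, $z_{i,d}$ has exactly $\kappa$ entering arcs in the graph, so it can be selected only together with $y_{i,d}$. Hence $S$ is the union of the blocks of $M$, and $|S|=9|M|$.
\end{proof}

\section{The maximum selection $\kappa$-fine-balance matching ($\kappa$-MSBM) problem}\label{sec:MSBM}

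By Corollary~\ref{cor:MSBM}, only the case of one covariate remains. It is solvable in polynomial time for $\kappa=1$, and NP-hard for $\kappa\ge3$ even with a single level \cite[Section 2 and Theorem 5.1]{HLR20}. That hardness proof takes triplets as treatment samples and their elements as controls. We reach $\kappa=2$ by letting the covariate enforce one of the three coordinates.

\begin{theorem}\label{thm:MSBM}
For every fixed $\kappa\ge2$, the $1$-covariate $\kappa$-MSBM problem is NP-hard when the number of levels is part of the input.
\end{theorem}

\begin{proof}
Take an instance of 3-dimensional matching. We may assume that every $i\in X$ is the first coordinate of some triplet, since otherwise the answer is no. The set of levels is $X$. Each triplet $(a,b,c)\in U$ is a treatment sample of level $a$. Level $i$ has exactly $\kappa$ controls: $y_i$, $z_i$ and $\kappa-2$ fillers. The triplet $(a,b,c)$ is at distance $0$ from $y_b$, from $z_c$ and from the fillers of level $a$, and at distance $1$ from all other controls.

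The maximum selections are precisely those that consist of all controls and one triplet from each level. Each triplet has exactly $\kappa$ controls at distance $0$. Such a selection therefore has an assignment of cost $0$ if and only if these $\kappa$-element sets are pairwise disjoint for the $q$ selected triplets. This means that the triplets, which already differ in their first coordinates, also differ in their second and third coordinates. So the optimal cost is $0$ if and only if $U$ contains a packing of size $q$.
\end{proof}

This reduction uses $q$ levels. It does not settle the further question in \cite{HLR20} about $2$-MSBM with a constant number of levels.

\begin{thebibliography}{99}

\bibitem{C71}
S.~A. Cook, \emph{The complexity of theorem-proving procedures}, in Proc. 3rd ACM Symposium on Theory of Computing, 1971, pp.~151--158.

\bibitem{EIS76}
S.~Even, A.~Itai, and A.~Shamir, \emph{On the complexity of timetable and multicommodity flow problems}, SIAM J. Comput., 5 (1976), pp.~691--703.

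\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}, W.~H. Freeman, 1979.

\bibitem{HLR20}
D.~S. Hochbaum, A.~Levin, and X.~Rao, \emph{Algorithms and complexity for variants of covariates fine balance}, arXiv:2009.08172, 2020.

\bibitem{HLR23}
D.~S. Hochbaum, A.~Levin, and X.~Rao, \emph{Algorithms and complexities of matching variants in covariate balancing}, Oper. Res., 71 (2023), pp.~1800--1814.

\bibitem{HR20}
D.~S. Hochbaum and X.~Rao, \emph{Network flow methods for the minimum covariates imbalance problem}, arXiv:2007.06828, 2020.

\bibitem{IRT78}
A.~Itai, M.~Rodeh, and S.~L. Tanimoto, \emph{Some matching problems for bipartite graphs}, J. ACM, 25 (1978), pp.~517--525.

\bibitem{K72}
R.~M. Karp, \emph{Reducibility among combinatorial problems}, in Complexity of Computer Computations, Plenum, 1972, pp.~85--103.

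\bibitem{RRS07}
P.~R. Rosenbaum, R.~N. Ross, and J.~H. Silber, \emph{Minimum distance matched sampling with fine balance in an observational study of treatment for ovarian cancer}, J. Amer. Statist. Assoc., 102 (2007), pp.~75--83.

\bibitem{S15}
J.~J. Sauppe, \emph{Balance Optimization Subset Selection: A Framework for Causal Inference with Observational Data}, Ph.D. thesis, University of Illinois at Urbana-Champaign, 2015.

\bibitem{SJS14}
J.~J. Sauppe, S.~H. Jacobson, and E.~C. Sewell, \emph{Complexity and approximation results for the balance optimization subset selection model for causal inference in observational studies}, INFORMS J. Comput., 26 (2014), pp.~547--566.

\bibitem{V79}
L.~G. Valiant, \emph{Completeness classes in algebra}, in Proc. 11th ACM Symposium on Theory of Computing, 1979, pp.~249--261.

\end{thebibliography}

\end{document}
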